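# Expected Tight Bounds Hold at Every Depth and in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounding the output of a deep ReLU network over an $\ell_\infty$ ball is a basic step in robust training. Interval bound propagation (IBP) does this cheaply but loosely. Alsubaihi et al. (2019) proposed the much narrower expected tight bounds (ETB), with a theorem stating that they contain the true bounds in expectation. That theorem requires one hidden layer, Gaussian weights, a large input dimension and a hypothesis on the true range. In this paper we remove all four requirements. We prove that ETB is a superset in expectation at every depth, width, input dimension and radius, provided that the parameters after the first layer are sign-symmetric. When the first layer is also symmetric, the true upper bound is stochastically dominated by that of the network's tangent plane, which is in turn no larger than ETB in expectation. For deep Gaussian networks, we further prove that ETB contains the true range with high probability, and we identify the scale of the radius at which this begins.

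## 1 Introduction

Certified training minimizes a loss computed from bounds on the network output over a ball of perturbed inputs. IBP (Mirman et al., 2018; Gowal et al., 2018) gives valid bounds at low cost, but at standard initializations their width grows exponentially with depth (Shi et al., 2021). Alsubaihi et al. (2019) instead replace each ReLU by a $0/1$ mask and bound the resulting affine function exactly. These bounds can be violated. Their Theorem 1 states that they are valid in expectation for a single Gaussian Affine-ReLU-Affine block, if the input dimension is large and the expected true range lies within a given number of standard deviations of the mean output. For deeper networks, they support the claim by experiments only.

We know of no later proof of the deep claim. The closest results concern other quantities. Mao et al. (2024) compute the tightness of IBP at initialization for linear networks and two-layer ReLU networks. De Palma et al. (2021) prove robustness guarantees at infinite width. Bartlett et al. (2021) and Montanari and Wu (2023) show that a gradient step attacks a random network, which bounds its range from the inside. Dirksen et al. (2025) show that sufficiently wide, bias-free, He-initialized networks with $n$ inputs and depth $d$ have $\ell_\infty$ Lipschitz constant of order $n\sqrt{\log(ed)}$. Estimates up to constants cannot settle the question for all radii, because ETB and the true range agree to first order as the radius tends to zero.

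We prove an exact comparison at every depth (Theorem 1). For one block, it follows from the contraction argument of Ledoux and Talagrand (1991). Iterating that argument only compares a deep network with the unmasked linear network, whose range is on average wider than ETB. Moreover, the deeper ETB masks depend on the weights and can switch off neurons that are truly active.

Our main step is to place a linear network with independent coin-flip masks between the true network and ETB. Hanin and Nica (2020) used sign flips to obtain such masks for the Jacobian at one point. We show that the same model controls the maximum over a whole input set. This gives a cheaper bound that is at least as tight as ETB in expectation (Theorem 2). It also leads to containment with high probability (Theorem 3), with a matching converse in the radius (Proposition 3), and to a comparison with IBP at every depth (Theorem 4).

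## 2 Methodology

Consider a network with $n$ inputs, $d\ge1$ hidden layers of widths $k_1,\dots,k_d$, and a scalar output:
$$z_1(u)=A_1u+b_1,\qquad z_{l+1}(u)=A_{l+1}\,z_l(u)_++b_{l+1},\qquad g=z_{d+1}.$$
Here $t_+=\max(t,0)$ acts elementwise. Fix $x\in\mathbb R^n$ and $\epsilon>0$, and let $B=x+[-\epsilon,\epsilon]^n$. For a continuous $f$, write $U(f)=\max_Bf$ and $L(f)=\min_Bf$. The true bounds are $L_g=L(g)$ and $U_g=U(g)$. For any pair of bounds, $W=U-L$ denotes the width.

### 2.1 Interval Bound Propagation (IBP)

IBP keeps one interval per neuron. An affine layer $(A,b)$ sends intervals with centers $v$ and radii $w$ to intervals with centers $Av+b$ and radii $|A|w$. A ReLU is applied to both endpoints. Starting from $B$, this produces $[L_{\rm IBP},U_{\rm IBP}]\supseteq[L_g,U_g]$.

### 2.2 Expected Tight Bound Propagation (ETB)

Diagonal $0/1$ matrices $M_l$ define a *masked network*
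$$\tilde z_1=z_1,\qquad \tilde z_{l+1}=A_{l+1}M_l\tilde z_l+b_{l+1},$$
in which every neuron is an affine function of the input. ETB chooses the masks recursively:
$$(M_l)_{ii}=\mathbb 1\{U(\tilde z_{l,i})\ge0\}.$$
With $\tilde g=\tilde z_{d+1}$, the bounds are
$$L_{\rm ETB},\,U_{\rm ETB}=\tilde g(x)\mp\epsilon\|\nabla\tilde g\|_1 .$$

The *outgoing flip* of a hidden neuron negates all its outgoing weights. Its *incoming flip* negates its incoming weights and its bias.

**Assumption 1.** The joint law of the parameters is invariant under the outgoing flip of each hidden neuron, and under the incoming flip of each neuron in layers $2,\dots,d$. Also, $\mathbb E\prod_l(1+\|A_l\|+\|b_l\|)<\infty$.

The first layer and the output bias may therefore be arbitrary and fixed. For $d=1$, only the signs of the output weights need to be random, so the setting of Alsubaihi et al. is included.

Number the hidden neurons $1,\dots,N$, layer by layer. Let $D_1,\dots,D_N\in\{0,1\}$ be independent fair coins, independent of the parameters. For $0\le j\le N$, define two hybrid networks:

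- In $g^j$, neurons $1,\dots,j$ apply the ReLU.
- In $\tilde g^j$, neurons $1,\dots,j$ apply their ETB masks.

In both, each neuron $i>j$ multiplies its input by $D_i$. Thus $g^N=g$ and $\tilde g^N=\tilde g$. We call $g^0=\tilde g^0$ the *coin network*.

**Proposition 1.** *If the law of the parameters is invariant under both flips of neuron $j$, then for every $t$,*
$$\mathbb P\big(U(g^j)>t\big)\le\mathbb P\big(U(g^{j-1})>t\big).$$

**Proposition 2.** *Under Assumption 1 and the same condition on $j$, every real convex functional $\Phi$ on affine functions satisfies*
$$\mathbb E\,\Phi(\tilde g^{j-1})\le\mathbb E\,\Phi(\tilde g^{j}).$$

The expected maximum can thus only increase as we turn ReLUs into coins from the output backwards, and then coins into ETB masks from the input forwards.

**Theorem 1.** (Deep ETB as Supersets in Expectation) *Under Assumption 1, for all $d,n,k_1,\dots,k_d,x$ and $\epsilon$,*
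$$\mathbb E[L_{\rm ETB}]\le\mathbb E[L_g]\qquad\text{and}\qquad\mathbb E[U_g]\le\mathbb E[U_{\rm ETB}].$$
*More generally, for every convex nondecreasing $\psi:\mathbb R\to\mathbb R$,*
$$\mathbb E\,\psi(U_g)\le\mathbb E\,\psi(U_{\rm ETB})\qquad\text{and}\qquad\mathbb E\,\psi(-L_g)\le\mathbb E\,\psi(-L_{\rm ETB}).$$

In particular, the logistic or hinge loss computed from ETB bounds the worst-case binary classification loss in expectation.

Next, define the *tangent bounds*
$$L_{\tan},\,U_{\tan}=g(x)\mp\epsilon\|\nabla g(x)\|_1.$$
The gradient is computed by backpropagation. If the input of neuron $j$ is exactly zero, we take its ReLU derivative to be $D_j$.

**Theorem 2.** (Tangent Bounds as Supersets in Distribution) *Suppose Assumption 1 holds and the law is also invariant under incoming flips in the first layer. Then, for every $t$,*
$$\mathbb P(U_g>t)\le\mathbb P(U_{\tan}>t)\qquad\text{and}\qquad\mathbb P(L_g<t)\le\mathbb P(L_{\tan}<t).$$
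*Moreover, for every convex nondecreasing $\psi$,*
$$\mathbb E\,\psi(U_g)\le\mathbb E\,\psi(U_{\tan})\le\mathbb E\,\psi(U_{\rm ETB}),$$
*and the same holds with $-L$ in place of $U$.*

The radius need not be small, so $B$ may meet many linear regions of $g$. Theorems 1 and 2 also hold for the cheaper variant of Alsubaihi et al. in which the masks are read from IBP upper bounds.

### 2.3 Gaussian Networks

**Assumption 2.** All parameters are independent. The entries of $A_1$ are $\mathcal N(0,1)$ and those of $A_{l+1}$ are $\mathcal N(0,1/k_l)$. For $l\le d$, the entries of $b_l$ are identically distributed and symmetric, with even moments at most those of $\mathcal N(0,\tau_l^2)$. Finally, $b_{d+1}=0$.

This allows zero, Gaussian and bounded symmetric biases. Other weight variances reduce to these by rescaling the layers together with their biases, which changes no mask. An output bias would only shift all the intervals. Put
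$$\kappa=\sqrt{2/\pi},\qquad R=\kappa\epsilon n,\qquad \nu^2=\|x\|_2^2+\sum_{l=1}^d\tau_l^2,\qquad \rho=\frac{\epsilon n}{\nu},\qquad\gamma=\sum_{l=1}^d\frac1{k_l},$$
with $\rho=\infty$ if $\nu=0$.

**Theorem 3.** (ETB as Supersets with High Probability) *There are absolute constants $C,c>0$ such that, under Assumption 2,*
$$\mathbb P\big([L_g,U_g]\subseteq[L_{\rm ETB},U_{\rm ETB}]\big)\ge1-Cd\exp\big(-c\min\{n,\rho^2,1/\gamma\}\big).$$

There is no upper limit on the widths. The next proposition shows that the term $\rho^2$ is needed. Throughout, $Z$ denotes a standard normal variable.

**Proposition 3.** *Let Assumption 2 hold with zero biases and fixed $d$. Suppose $n\to\infty$, $\min_lk_l\to\infty$ and $\rho\to\rho_0\in(0,\infty)$. With $v=\mathbb E[Z^2\,\mathbb 1\{0<Z<\kappa\rho_0\}]$,*
$$\liminf\ \mathbb P\big(g(x)\notin[L_{\rm ETB},U_{\rm ETB}]\big)\ge\mathbb P\big(|Z|>2^{d-1}\kappa\rho_0/\sqrt v\big)>0.$$

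Consider bias-free networks of fixed depth, with growing dimension and widths, and with $\rho$ bounded away from zero. By these two results, the containment probability tends to one if and only if $\rho\to\infty$. For $\|x\|_2\asymp\sqrt n$, this means $\epsilon\sqrt n\to\infty$.

We now turn to tightness. Let $\chi_k$ be the norm of a standard Gaussian vector in $\mathbb R^k$, with $\chi_0=0$. Let $K_l\sim{\rm Binomial}(k_l,1/2)$.

**Theorem 4.** (Deep ETB vs. IBP in Expectation) *Under Assumption 2,*
$$\mathbb EW_g\le\mathbb EW_{\tan}=2R\prod_{l=1}^d\frac{\mathbb E\chi_{K_l}}{\sqrt{k_l}}\le\mathbb EW_{\rm ETB}\le2R\prod_{l=1}^d\frac{\mathbb E\chi_{k_l}}{\sqrt{k_l}}=\mathbb EW_{\rm IBP}\prod_{l=1}^dI_{k_l},$$
*where $I_k=\int_0^\pi\sin^kt\,dt\le\sqrt{2\pi/k}$. The upper bound on $\mathbb EW_{\rm ETB}$ is attained when $x=0$ and the biases vanish.*

The sequence $I_k$ decreases, with $I_5=16/15$ and $I_6=5\pi/16<1$. Hence ETB is narrower than IBP in expectation whenever all widths are at least six, and six cannot be lowered.

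In the He normalization of Dirksen et al. (2025), the output is multiplied by $2^{d/2}$. Since $\mathbb E\chi_{K_l}\le\sqrt{k_l/2}$, we then have $\mathbb EW_g\le2\sqrt{2/\pi}\,\epsilon n$ at every width and depth. This concerns a given ball, whereas their Lipschitz estimate is uniform over all balls.

The tangent bound admits no smaller constant. With nondegenerate Gaussian biases, $g$ almost surely equals its tangent plane near $x$, so Fatou's lemma gives $\mathbb EW_g/\mathbb EW_{\tan}\to1$ as $\epsilon\to0$. All proofs are in the **Appendix**.

## 3 Relation to Earlier Experiments

We report no new experiments. The synthetic fully-connected networks of Alsubaihi et al. have Gaussian weights and default PyTorch biases, which are symmetric. Theorem 1 therefore proves the deep superset property that those experiments suggested. They also observed that containment improves with $n$ even for very wide networks. Theorem 3 gives a guarantee of this kind, although its constants are not optimized.

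Our results concern random fully-connected networks. They do not certify a particular trained network, and they do not cover convolutional weight sharing.

## References

- S. Alsubaihi, A. Bibi, M. Alfadly, A. Hamdi, B. Ghanem. Expected tight bounds for robust training. arXiv:1905.12418, 2019.
- P. Bartlett, S. Bubeck, Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. NeurIPS, 2021.
- G. De Palma, B. Kiani, S. Lloyd. Adversarial robustness guarantees for random deep neural networks. ICML, 2021.
- S. Dirksen, P. Finke, P. Geuchen, D. Stöger, F. Voigtlaender. Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks. arXiv:2506.19695, 2025 (revised version).
- S. Gowal et al. On the effectiveness of interval bound propagation for training verifiably robust models. arXiv:1810.12715, 2018.
- B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. Communications in Mathematical Physics, 2020.
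- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- Y. Mao, M. N. Müller, M. Fischer, M. Vechev. Understanding certified training with interval bound propagation. ICLR, 2024.
- M. Mirman, T. Gehr, M. Vechev. Differentiable abstract interpretation for provably robust neural networks. ICML, 2018.
- A. Montanari, Y. Wu. Adversarial examples in random neural networks with general activations. Mathematical Statistics and Learning, 2023.
- Y. Peres, O. Schramm, S. Sheffield, D. Wilson. Random-turn Hex and other selection games. American Mathematical Monthly, 2007.
- Z. Shi, Y. Wang, H. Zhang, J. Yi, C.-J. Hsieh. Fast certified robust training with short warmup. NeurIPS, 2021.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A. Comments on Assumption 1

### A.1 A Failure Example

Symmetric weights alone do not suffice when $d\ge2$. Take inputs $(u_0,\dots,u_k)\in[0,1]^{k+1}$. Let the first layer compute $u_0,\dots,u_k$ and $\frac16-u_0$, and call the corresponding activations $h_0,\dots,h_k,h_*$. All its ETB masks equal one. Let the second layer and the output be
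$$z_{2,i}=\alpha_ih_i+3\beta_ih_0+3\beta_i'h_*-2\quad(1\le i\le k),\qquad g=\sum_{i=1}^ka_i(z_{2,i})_+,$$
where $\alpha_i,\beta_i,\beta_i',a_i$ are independent uniform signs. Assumption 1 fails only because of the bias $-2$.

On the face $u_0=1$, we have $g=\sum_{i:\beta_i=1}a_i(1+\alpha_iu_i)$. Hence $\mathbb EW_g\ge k/2$. On the other hand,
$$\tilde z_{2,i}=\alpha_iu_i+3(\beta_i-\beta_i')u_0+\beta_i'/2-2,$$
so ETB keeps exactly the neurons in $S=\{i:\beta_i=1,\ \beta'_i=-1\}$. Therefore
$$\mathbb EW_{\rm ETB}=\mathbb E|S|+6\,\mathbb E\Big|\sum_{i\in S}a_i\Big|\le k/4+3\sqrt k.$$
By symmetry of $a$, each expected upper bound is half the expected width. Thus $\mathbb EU_{\rm ETB}<\mathbb EU_g$ for $k>144$. We do not know whether such a failure can occur with dense i.i.d. Gaussian weights and fixed inner biases.

### A.2 The Earlier Hypothesis

Alsubaihi et al. assume that $\mathbb EU_g$ exceeds the mean output at a uniform point of $B$ by at most a given multiple of its standard deviation. This multiple cannot in general be independent of $n$. For one hidden neuron with standard Gaussian weights, $x=0$ and no biases, the mean is zero, the variance is $\epsilon^2n/6$, and $\mathbb EU_g=\epsilon n/\pi$. The multiple must then be at least $\sqrt{6n}/\pi$. Our proofs use neither this hypothesis nor their theorem.

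## Appendix B. Proofs

### B.1 Decomposition at One Neuron

Fix a hidden neuron $j$. Consider a hybrid network in which every neuron of a later layer multiplies its input by its coin. Let $z$ and $h$ be the input and output of neuron $j$, viewed as functions on $B$. The later layers are affine, so the network computes
$$r+s\,h.\tag{1}$$
Here $r$ is the function computed when neuron $j$ is deleted. The number $s$ is the sum, over paths from $j$ to the output, of the products of the weights and coins after $j$. It does not depend on the input $u$.

The activation of any other neuron in the same or an earlier layer involves neither the incoming nor the outgoing parameters of $j$. Consequently:

- the outgoing flip sends $(r,s,z)$ to $(r,-s,z)$;
- the incoming flip sends $(r,s,z)$ to $(r,s,-z)$;
- none of $r,s,z$ depends on $D_j$.

We write $y=sz$.

Every hybrid is bounded on $B$ by a constant times the product in Assumption 1. Since convex functions have affine minorants, the expectations below exist in $(-\infty,\infty]$. Statements about $L$ follow from those about $U$ by negating $(A_{d+1},b_{d+1})$, which preserves the assumptions and the masks.

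### B.2 Proof of Proposition 1

By (1), $g^j=r+sz_+$ and $g^{j-1}=r+D_jy$. Applying both flips leaves $r$ and $y$ unchanged and turns $g^j$ into $r-s(-z)_+$.

Since $s$ is constant on $B$, the functions $sz_+$ and $-s(-z)_+$ are $\max(y,0)$ and $\min(y,0)$, in some order. Moreover,
$$\begin{aligned}U\big(r+\max(y,0)\big)&=\max\{U(r+y),U(r)\},\\ U\big(r+\min(y,0)\big)&\le\min\{U(r+y),U(r)\}.\end{aligned}\tag{2}$$
Hence, for every nondecreasing $\psi$,
$$\psi\big(U(r+sz_+)\big)+\psi\big(U(r-s(-z)_+)\big)\le\psi\big(U(r+y)\big)+\psi\big(U(r)\big).$$
Take $\psi=\mathbb 1_{(t,\infty)}$. The expectation of the left side is $2\mathbb P(U(g^j)>t)$, and that of the right side is $2\mathbb P(U(g^{j-1})>t)$. ∎

Replacing a fair choice between a maximum and a minimum by a fair coin is also the mechanism behind the random-turn games of Peres et al. (2007).

### B.3 Proof of Proposition 2

Now $\tilde g^j=r+\mu y$ and $\tilde g^{j-1}=r+D_jy$, where $\mu$ is the mask of neuron $j$. The outgoing flip does not change $\mu$. Let $\mu'$ be the mask after the incoming flip.

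The incoming flip reflects the interval of the neuron about zero. An interval and its reflection cannot both lie in $(-\infty,0)$, so $\mu+\mu'\ge1$. This is equally true for masks read from IBP intervals.

By convexity,
$$\Delta=\Phi(r+y)+\Phi(r-y)-2\Phi(r)\ge0.$$
The average of $\Phi(\tilde g^j)$ over the four combinations of flips is
$$\tfrac14\big[\Phi(r+\mu y)+\Phi(r-\mu y)+\Phi(r+\mu'y)+\Phi(r-\mu'y)\big]=\Phi(r)+\tfrac{\mu+\mu'}4\Delta.$$
The average of $\Phi(\tilde g^{j-1})$ over the flips and over $D_j$ is $\Phi(r)+\Delta/4$, which is no larger. Taking expectations proves the claim. ∎

We record a companion inequality. Let $g^{\rm lin}$ be the network with all masks equal to one. Replace every coin in the hybrids by the constant $1$, and average over the outgoing flip only. The two averages become $\Phi(r)+\mu\Delta/2$ and $\Phi(r)+\Delta/2$. Chaining over $j$ gives
$$\mathbb E\,\Phi(\tilde g)\le\mathbb E\,\Phi(g^{\rm lin}).\tag{3}$$

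### B.4 Proof of Theorem 1

Let $\psi$ be convex and nondecreasing. Then $\Phi=\psi\circ U$ is convex. Propositions 1 and 2 apply to every $j>k_1$, so
$$\mathbb E\Phi(g)\le\mathbb E\Phi(g^{k_1})\qquad\text{and}\qquad\mathbb E\Phi(\tilde g^{k_1})\le\mathbb E\Phi(\tilde g).$$
It remains to prove $\mathbb E\Phi(g^{k_1})\le\mathbb E\Phi(\tilde g^{k_1})$. This is the contraction step, which we include for completeness.

Replace the first-layer ReLUs by their masks one at a time. Decomposition (1) applies at each step. If $U(z)<0$, the neuron outputs zero before and after the replacement. Otherwise its mask is one, and by the outgoing flip it suffices to show
$$\Phi(r+sz_+)+\Phi(r-sz_+)\le\Phi(r+sz)+\Phi(r-sz).\tag{4}$$

We may assume $s\ge0$. Put $F_\pm=U(r\pm sz)$ and $F_0=U(r)$. By (2), the left side of (4) is at most
$$\psi(\max\{F_+,F_0\})+\psi(\min\{F_-,F_0\}).$$
If $F_+\ge F_0$, this is at most $\psi(F_+)+\psi(F_-)$ by monotonicity. Otherwise it is at most $2\psi(F_0)$, which is at most $\psi(F_+)+\psi(F_-)$ by convexity of $\Phi$. This proves (4). The first assertion of the theorem is the case $\psi(t)=t$. ∎

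### B.5 Proof of Theorem 2

Propositions 1 and 2 now apply to every neuron. It therefore suffices to show that the tangent plane has the law of the coin network. This is a version of Proposition 2 of Hanin and Nica (2020).

The tangent plane is the masked network in which neuron $j$ has mask $1$, $0$ or $D_j$, according as its input at $x$ is positive, negative or zero. Indeed, by induction these masks give $\tilde z_l(x)=z_l(x)$ for all $l$.

Form the hybrids with these masks. Hybrid $j$ is $r+\mu y$ and hybrid $j-1$ is $r+D_jy$. Applying both flips preserves $r$ and $y$. If $z(x)\ne0$, it changes $\mu$ to $1-\mu$. If $z(x)=0$, then $\mu=D_j$. Thus, for any bounded measurable $\Phi$, averaging either hybrid over the double flip and over $D_j$ gives
$$\tfrac12\big(\Phi(r)+\Phi(r+y)\big).$$
Consecutive hybrids therefore have the same law. ∎

### B.6 Gaussian Estimates

From now on Assumption 2 holds, and $C,c$ denote positive absolute constants that may change between occurrences. We use the following standard facts (see Vershynin, 2018), with $q\ge1$.

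- If $F$ is $\lambda$-Lipschitz and $\xi$ is standard Gaussian, then $\mathbb P(|F(\xi)-\mathbb EF(\xi)|>t)\le2e^{-ct^2/\lambda^2}$ and $\|F(\xi)-\mathbb EF(\xi)\|_{L^q}\le C\lambda\sqrt q$.
- We have $c\sqrt q\le\|Z\|_{L^q}\le C\sqrt q$ and $\|K_l\|_{L^q}\le k_l/2+C\sqrt{qk_l}$.
- If $0\le X\le Z^2$, then $\mathbb Ee^{\theta(X-\mathbb EX)}\le e^{C\theta^2}$ for $|\theta|\le c$.

Also, for integers $p\ge1$, the arithmetic-geometric mean inequality gives
$$\mathbb E\chi_k^{2p}=k(k+2)\cdots(k+2p-2)\le(k+p)^p.\tag{5}$$

Consider the ETB network, the coin network or $g^{\rm lin}$. Define vectors $h_l$ and matrices $G_l$ by $h_0=x$, $G_0=I$ and
$$k_l^{-1/2}M_l\tilde z_l(u)=h_l+G_l(u-x).$$
Let $\mathcal F_l$ be generated by the parameters and coins of the first $l$ layers. Given $\mathcal F_l$, the neurons of layer $l+1$ are i.i.d. The range of each is an interval with
$$\text{center}\quad\xi^\top h_l+b\qquad\text{and radius}\quad Q_l=\epsilon\|G_l^\top\xi\|_1,$$
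where $\xi$ is its standardized Gaussian weight row and $b$ is its bias.

Put $V_l=\|h_l\|_2^2+\tau_{l+1}^2$, with $\tau_{d+1}=0$. Conditionally, the center is symmetric, and by binomial expansion its even moments are at most those of $\mathcal N(0,V_l)$. In particular, it exceeds $t$ in absolute value with conditional probability at most $2e^{-t^2/(2V_l)}$.

**Lemma 1.** *Let $0\le l\le d$, and let $p\ge1$ be an integer.*

*(a) For all three networks, $\|V_l\|_{L^p}\le e^{p\gamma}\nu^2$.*

*(b) For the coin network, $Q_l$ has the law of $\epsilon\|\zeta\|_1\prod_{i\le l}(\chi_{K_i}/\sqrt{k_i})$, where $\zeta\sim\mathcal N(0,I)$ in $\mathbb R^n$ and the factors are independent. For $g^{\rm lin}$, the same holds with $k_i$ in place of $K_i$.*

*(c) For ETB, $\|Q_l\|_{L^{2p}}\le e^{p\gamma/2}\big(R+C\epsilon\sqrt{pn}\big)$.*

*Proof.* (a) The quantity $\|h_{l+1}\|_2^2$ is at most the average of $k_{l+1}$ squared centers. Expand the $p$-th power of this average, compare even moments, and use (5). This gives
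$$\mathbb E\big[\|h_{l+1}\|_2^{2p}\mid\mathcal F_l\big]\le V_l^p(1+p/k_{l+1})^p.$$
Hence $\|V_{l+1}\|_{L^p}\le e^{p/k_{l+1}}\|V_l\|_{L^p}+\tau_{l+2}^2$, and induction proves (a).

(b) The gradient of a neuron with weight row $a$ is $A_1^\top M_1\cdots A_l^\top M_la$, and the masks are independent of the weights. Work from the right. At each step, use that a standard Gaussian matrix maps an independent vector $w$ to $\|w\|_2$ times an independent standard Gaussian vector.

(c) Apply (3) to the subnetwork ending at the neuron, with $\Phi(f)=\|\nabla f\|_1^{2p}$. Then use (b) and (5), together with the fact that $\|\zeta\|_1$ has mean $\kappa n$ and is $\sqrt n$-Lipschitz. ∎

### B.7 Proof of Theorem 3

We show that, with the stated probability,
$$[L_g,U_g]\subseteq J\subseteq[L_{\rm ETB},U_{\rm ETB}],\qquad J=[-0.9R,\,0.9R].$$

Put $m=\min\{n,\rho^2,1/\gamma\}$ and $p=\lfloor\eta m\rfloor$. We choose three absolute constants in this order: a small $\eta<1$, a large $C_1$, and a large $C_0$. We may assume $m\ge C_0\log(2d)$, since otherwise the theorem is trivial for $C\ge2$ and $c\le1/C_0$. Then
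$$p\ge\eta m/2\ge1,\qquad p\gamma\le\eta,\qquad p\le\eta k_l,\qquad p\le\eta n,\qquad\sqrt p\,\nu\le\sqrt\eta\,\epsilon n.$$

**Step 1: the true range lies in $J$.** By (5), for small $\eta$,
$$\big\|\chi_{K_l}/\sqrt{k_l}\big\|_{L^{2p}}\le\big(\tfrac12+C\sqrt\eta\big)^{1/2}\le0.75.$$
The maximum of the coin network is its center plus its radius. Lemma 1(a) and (b) give, for small $\eta$,
$$\|U(g^0)\|_{L^{2p}}\le C\sqrt p\,\nu+0.75^d\big(R+C\epsilon\sqrt{pn}\big)\le0.8R.$$
Apply Proposition 1 to all neurons, and then Markov's inequality. This gives $\mathbb P(U_g>0.9R)\le(8/9)^{2p}$. The same bound holds for $-L_g$.

**Step 2: good layers.** The rest of the proof concerns the ETB network. Let $e_1,\dots,e_n$ be the coordinate vectors, and put
$$\omega_l=\frac1n\sum_{j=1}^n\|G_le_j\|_2,\qquad\lambda_l=\max_{t\in\{\pm1\}^n}\|G_lt\|_2.$$
Call layer $l$ *good* if
$$\omega_l\ge0.98,\qquad\lambda_l\le C_1n/\sqrt m,\qquad V_l\le C_1\nu^2.\tag{6}$$
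This event belongs to $\mathcal F_l$, and layer $0$ is good.

As a function of $\xi$, the radius $Q_l$ has mean $\omega_lR$ and is $\epsilon\lambda_l$-Lipschitz. Suppose layer $l$ is good. Then, except with conditional probability at most $\delta=4e^{-cm}$, a given neuron of layer $l+1$ has radius at least $0.94R$ and center at most $0.04R$ in absolute value. Therefore
$$\mathbb P(\text{its range contains }J\mid\mathcal F_l)\ge1-\delta.\tag{7}$$
A hidden neuron whose range contains $J$ has mask one. We take $C_0$ large enough that $d\sqrt{3\delta}\le0.001$.

**Step 3: the last two conditions in (6).** If $t$ attains $\lambda_l$, then $Q_l\ge\epsilon|\xi^\top G_lt|$. Conditioning on $\mathcal F_l$ gives
$$\|Q_l\|_{L^{2p}}\ge c\epsilon\sqrt p\,\|\lambda_l\|_{L^{2p}}.$$
Lemma 1(c) now yields $\|\lambda_l\|_{L^{2p}}\le Cn/\sqrt p$, and Lemma 1(a) yields $\|V_l\|_{L^p}\le e\nu^2$. By Markov's inequality, we can choose $C_1$, depending only on $\eta$, so that both conditions hold in all layers except with probability at most $2de^{-p}$.

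**Step 4: one column of $G_l$.** Fix $j\le n$. Let $Y_{l,i}$ be the inner product of the $i$-th standardized row of $A_l$ with the unit vector along $G_{l-1}e_j$. If that column is zero, use a fixed unit vector. Let $\mu_{l,i}=(M_l)_{ii}$ if layer $l-1$ is good, and $\mu_{l,i}=1$ otherwise. Define
$$T_l=\frac1{k_l}\sum_{i=1}^{k_l}\mu_{l,i}Y_{l,i}^2,\qquad\bar T_l=\mathbb E[T_l\mid\mathcal F_{l-1}],\qquad X_l=T_l-\bar T_l.$$
If layers $0,\dots,l-1$ are good, then
$$\|G_le_j\|_2^2=T_1\cdots T_l.\tag{8}$$

Given $\mathcal F_{l-1}$, the summands of $T_l$ are i.i.d., and each $Y_{l,i}$ is standard normal. By (7) and Cauchy–Schwarz, $1-\sqrt{3\delta}\le\bar T_l\le1$. Also,
$$\mathbb E[e^{\theta X_l}\mid\mathcal F_{l-1}]\le e^{C\theta^2/k_l}\qquad(|\theta|\le ck_l),\tag{9}$$
with constants that do not depend on $\eta$, $C_1$ or $C_0$.

Iterate (9) with $\theta=-c'/\gamma$ for a small constant $c'>0$. This is allowed because $1/\gamma\le k_i$ for all $i$. Markov's inequality gives
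$$\mathbb P\Big(\sum_{i\le l}X_i<-0.01\Big)\le e^{-c/\gamma}.$$

Next use (9) with $\theta=\pm c\sqrt{pk_l}$ and the inequality $|t|^{2p}\le(2p)^{2p}e^{|t|}$. This gives $\|X_l\|_{L^{2p}}\le C\sqrt{p/k_l}$. Hence, for small $\eta$,
$$\Big\|\sum_{i\le d}X_i^2\Big\|_{L^p}\le Cp\gamma\le0.001,\qquad\text{so}\qquad\mathbb P\Big(\sum_{i\le d}X_i^2>0.003\Big)\le3^{-p}.$$

Outside these two events,
$$\sum_{i\le l}(T_i-1)\ge-0.011\qquad\text{and}\qquad\sum_{i\le l}(T_i-1)^2\le0.007.$$
In particular, $T_1,\dots,T_l\ge1/2$. Since $\log t\ge(t-1)-(t-1)^2$ for $t\ge1/2$, we obtain
$$\sqrt{T_1\cdots T_l}\ge e^{-0.009}\ge0.99.\tag{10}$$
Thus (10) fails with probability at most $2e^{-cm}$ for each pair $(j,l)$.

**Step 5: conclusion.** Apply Markov's inequality to the fraction of indices $j$ for which (10) fails, and take a union bound over $l$. Except with probability $200de^{-cm}$, inequality (10) holds in every layer for at least $0.99n$ indices.

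On this event and the event of Step 3, every layer is good by induction. Indeed, if layers $0,\dots,l-1$ are good, then (8) gives $\omega_l\ge0.99^2>0.98$. Finally, apply (7) to the output neuron and combine with Step 1. The failure probabilities sum to at most $Cde^{-cm}$. ∎

### B.8 Proof of Proposition 3

Rescale $x$ and $\epsilon$ together so that $\|x\|_2=1$. Then $\epsilon n\to\rho_0$. Put
$$H_l=k_l^{-1}\big\|z_l(x)_+-M_l\tilde z_l(x)\big\|_2^2.$$

A first-layer neuron with weight row $w$ contributes
$$(w^\top x)^2\,\mathbb 1\{-\epsilon\|w\|_1\le w^\top x<0\}$$
to the sum defining $H_1$. Here $w^\top x$ is standard normal, and $\epsilon\|w\|_1\to\kappa\rho_0$ in probability. The contributions are i.i.d., with mean tending to $v$ and variance at most $3$. Hence $H_1\to v$ in probability.

Given $\mathcal F_l$, the pairs $(P,P')=(z_{l+1,i}(x),\tilde z_{l+1,i}(x))$ are i.i.d. centered Gaussian vectors with $\mathbb E(P-P')^2=H_l$. The mask $\mu$ equals one whenever $P'\ge0$, so
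$$|P_+-\mu P'|\ge|P_+-P'_+|.$$
We also have
$$|P-P'|=|P_+-P'_+|+|(-P)_+-(-P')_+|,$$
and the two terms on the right have the same law. Thus $(P_+-P'_+)^2$ has conditional mean at least $H_l/4$ and conditional variance at most $3H_l^2$. By Chebyshev's inequality and induction, $H_d\ge4^{1-d}v-o(1)$ with probability tending to one.

At the output, $g(x)-\tilde g(x)=\sqrt{H_d}\,Z$ for a standard normal $Z$. Lemma 1(c) gives $\limsup\|Q_d\|_{L^{2p}}\le\kappa\rho_0$ for every fixed $p$. Hence $Q_d\le\kappa\rho_0+o(1)$ with probability tending to one. The value $g(x)$ lies outside the ETB interval whenever $\sqrt{H_d}\,|Z|>Q_d$, and the claim follows. ∎

### B.9 Proof of Theorem 4

Theorem 2 gives $\mathbb EW_g\le\mathbb EW_{\tan}\le\mathbb EW_{\rm ETB}$. The tangent plane has the law of the coin network, so Lemma 1(b) gives the formula for $\mathbb EW_{\tan}$. Inequality (3) and Lemma 1(b) give the upper bound on $\mathbb EW_{\rm ETB}$. If $x=0$ and the biases vanish, every neuron vanishes at $x$. All ETB masks then equal one, and the upper bound is attained.

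The IBP calculation is that of Shi et al. (2021). Each first-layer interval has expected width $2R$. The incoming flip sends an interval $[\alpha,\beta]$ to $[-\beta,-\alpha]$, and the widths of these two intervals after the ReLU add up to $\beta-\alpha$. A ReLU therefore halves the expected width. The next affine layer multiplies it by $\kappa\sqrt{k_l}$. Hence
$$\mathbb EW_{\rm IBP}=2R\prod_{l=1}^d\sqrt{\frac{k_l}{2\pi}}.$$
It remains to note that
$$\frac{\sqrt{2\pi}\,\mathbb E\chi_k}{k}=\frac{\sqrt\pi\,\Gamma\big(\frac{k+1}2\big)}{\Gamma\big(\frac k2+1\big)}=I_k$$
and that $\mathbb E\chi_k\le\sqrt k$. ∎
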